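# Random Noise Can Make Weight Loss Landscape Sharper than Adversarial Noise in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is believed to reach sharper minima than training with random noise of the same size. Yamada et al. [2021] supported this belief in logistic regression, assuming that the gradient vanishes at every data point. We remove the assumption and determine how much of the comparison survives. Take $N$ points of norm at most $R$ in $\mathbb R^d$, and random noise that is uniform in the attack ball of radius $\varepsilon$, with $2\le R/\varepsilon\le N$. The worst-case ratio of the top Hessian eigenvalues, random over adversarial, has the exact order $(R/\varepsilon)^2N^{2/(d+3)}\log N$. For the traces it is $d$ times smaller, and in directions orthogonal to the data it has order $(\log N)/d$. We also determine the largest filter-normalized sharpness of every bounded symmetric noise, up to absolute constants. It is finite for uniform noise in a ball exactly when $d\ge3$, and it is infinite for uniform noise in a cube. On a dataset of two points, cube noise gives an exponentially steeper normalized landscape than adversarial noise.

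## 1 Introduction

Adversarial training is the standard defense against adversarial examples [Goodfellow et al., 2015; Madry et al., 2018]. Its generalization gap correlates with the sharpness of the loss as a function of the weights [Wu et al., 2020], and experiments indicate that it makes this landscape sharper [Prabhu et al., 2019; Liu et al., 2020].

Yamada et al. [2021] asked whether the effect is specific to adversarial noise. In logistic regression with an $L_2$ attack of radius $\varepsilon$, they found $d-1$ Hessian eigenvalues equal to $\varepsilon/(2\|w\|)$. For noise that is uniform in a cube, they found that the Hessian tends to zero with the loss. They concluded that adversarial noise sharpens far more than random noise, and that random noise does not cause extreme sharpness.

Both computations assume that the gradient of each individual loss term vanishes. For adversarial training, this forces all the vectors $y^nx^n$ to be equal. For random noise, it holds only in the limit of infinite weights. This leaves the following question: *On an arbitrary dataset, how sharp can random noise make the landscape, compared with adversarial noise?*

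In this paper we answer it with matching upper and lower bounds. The two methods end at different weights, and neither has a closed form. We connect them by testing the optimality condition for random noise in the direction of the adversarial solution. We then construct datasets on which the resulting bounds are tight. Finally, we turn to the filter-normalized landscape, where the answer depends on how much probability the noise puts near the edge of its support.

We make the following contributions.

- We find the worst-case ratio between the two Hessians, for the leading eigenvalues, the trace, and directions orthogonal to the data (Theorem 1). When $d\ge\log N$, the radius above which adversarial noise always has the larger trace is of order $R\sqrt{(\log N)/d}$.
- We show that for any noise in the attack ball that does not react to the weights, the total curvature orthogonal to the data is at most $2\log(2eN)$ times a single adversarial eigenvalue. The constant 2 is optimal (Theorem 2).
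- We characterize the bounded symmetric noises whose normalized sharpness is bounded over all datasets (Theorem 3). The cube noise of Yamada et al. is not among them (Theorem 4).

## 2 Preliminary

### 2.1 Logistic Regression

A dataset consists of $N$ pairs $(x^n,y^n)\in\mathbb R^d\times\{-1,1\}$, with $d\ge2$ and $\|x^n\|\le R$. Put $z^n=y^nx^n$, and let $\bar z$ be the mean of the $z^n$. We write

$$\ell(m)=\log(1+e^{-m}),\qquad p(m)=-\ell'(m)=\frac1{1+e^m},\qquad \psi(m)=m\,p(m).$$

Then $\ell''=p(1-p)$ and $\frac14e^{-|m|}\le\ell''(m)\le e^{-|m|}$.

Norms are Euclidean unless marked, and $x_\pm=\max(\pm x,0)$. The letters $c,C$ denote positive absolute constants that may change between lines. We write $A\asymp B$ for $cB\le A\le CB$.

### 2.2 Adversarial Training and Random Noise

Adversarial training with an $L_2$ attack minimizes

$$L_{\rm adv}(w)=\frac1N\sum_n\max_{\|\eta\|\le\varepsilon}\ell\big(w\cdot(z^n+\eta)\big)=\frac1N\sum_n\ell\big(w\cdot z^n-\varepsilon\|w\|\big).$$

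Training with freshly drawn random noise minimizes

$$L_{\rm rand}(w)=\frac1N\sum_n\mathbb E\,\ell\big(w\cdot(z^n+\eta)\big),$$

where the label has been absorbed into $\eta$. Both losses are convex. *Ball noise* is uniform in $\{\|\eta\|\le\varepsilon\}$, and *cube noise* is uniform in $[-\varepsilon,\varepsilon]^d$.

Let $\gamma=\max_{\|u\|=1}\min_n u\cdot z^n$ be the margin. We call a dataset *admissible* if

$$\gamma<\varepsilon<\|\bar z\|.$$

Apart from its endpoints, this is the whole range in which the comparison makes sense. If $\varepsilon<\gamma$, then $L_{\rm adv}$ has no minimizer. If $\varepsilon>\|\bar z\|$, Jensen's inequality shows that its minimizer is $0$, where it has no Hessian.

On an admissible dataset, $L_{\rm adv}$ and the ball-noise loss tend to infinity along every ray. Both decrease from $0$ in the direction $\bar z$. Hence both have minimizers, and these are nonzero.

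### 2.3 Visualizing Loss Landscape

Filter normalization [Li et al., 2018] scales a perturbation of the weights by their norm. For a loss $L$ with minimizer $w$, it plots

$$g(\alpha)=L(w+\alpha\|w\|h)-L(w)$$

along a uniformly random unit vector $h$.

## 3 Theoretical Analysis

### 3.1 Definition of Weight Loss Landscape Sharpness

Let $H_{\rm adv}$ and $H_{\rm rand}$ be the Hessians of the two losses, each at its own minimizer. Like Yamada et al., we differentiate through the inner maximization. Their experiments report two notions of sharpness, and we treat both. The first is given by the eigenvalues $\lambda_1(H)\ge\dots\ge\lambda_d(H)$. The second is the normalized curve $g$, whose mean curvature is

$$S=\mathbb E_h\,g''(0)=\frac{\|w\|^2}{d}\operatorname{tr}H.$$

Rescaling the data and the noise together changes neither $g$ nor any ratio of eigenvalues. We therefore set $\varepsilon=1$ in the proofs.

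On an admissible dataset, write an adversarial minimizer as $\rho u$, with $\rho>0$ and $\|u\|=1$. Put

$$a_n=u\cdot z^n-\varepsilon,\qquad q_n=p(\rho a_n),\qquad Q=\sum_nq_n,\qquad \Lambda=\frac{\varepsilon Q}{N\rho}.$$

Differentiating once and twice gives

$$\sum_nq_n(z^n-\varepsilon u)=0,\qquad\text{and hence}\qquad\sum_nq_na_n=0,\tag{1}$$

$$H_{\rm adv}=\frac1N\sum_n\ell''(\rho a_n)(z^n-\varepsilon u)(z^n-\varepsilon u)^\top+\Lambda(I-uu^\top).\tag{2}$$

Some $a_n$ is negative because $\gamma<\varepsilon$. Thus (2) is positive definite and the minimizer is unique. The ball-noise minimizer is unique by strict convexity.

Let $V$ be the orthogonal complement of the span of the data. It is nonzero when $d>N$, or when some pixel is blank in every image. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$. By (1), $u\perp V$, so (2) gives

$$H_{\rm adv}h=\Lambda h\quad(h\in V),\qquad\lambda_k(H_{\rm adv})\ge\Lambda\quad(k\le d-1).\tag{3}$$

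Thus $\Lambda$ is the general form of the eigenvalue found by Yamada et al.

### 3.2 Main Results

**Theorem 1.** *Consider ball noise, and let*

$$\Gamma=(R/\varepsilon)^2\,N^{2/(d+3)}\log N .$$

*There is an absolute constant $N_0$ such that the following holds for all $d\ge2$, $N\ge N_0$, $2\le R/\varepsilon\le N$ and $1\le k\le\min(d-1,N/4)$. With suprema over admissible datasets,*

$$\sup\frac{\lambda_k(H_{\rm rand})}{\lambda_k(H_{\rm adv})}\asymp\frac\Gamma k,\qquad
\sup\frac{\operatorname{tr}H_{\rm rand}}{\operatorname{tr}H_{\rm adv}}\asymp\frac\Gamma d,\qquad
\sup\frac{h^\top H_{\rm rand}h}{h^\top H_{\rm adv}h}\asymp\frac{\log N}d .$$

*The last supremum is also over unit vectors $h\in V$. The upper bounds hold for all $N\ge2$, all $R$, and all $k\le d-1$.*

When $d\ge\log N$, the factor $N^{2/(d+3)}$ is at most $e^2$. In the stated range, the claim that adversarial noise is sharper than random noise then has three outcomes.

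- Orthogonally to the data, it holds on every dataset once $d\ge C\log N$. The guaranteed factor has order $d/\log N$.
- For the trace, it holds on every dataset if $\varepsilon\ge CR\sqrt{(\log N)/d}$, and fails on some dataset if $\varepsilon\le cR\sqrt{(\log N)/d}$.
- For the top eigenvalue, it fails on some dataset at every radius, once $N$ is large.

The proof uses two lemmas. All lemmas are proved in the appendix. The first bounds the total violation of the robust margin by $\Lambda$.

**Lemma 1.** *For $\varepsilon=1$, the sum $B=\sum_n(a_n)_-$ satisfies $B\le N\Lambda\log(2eN)$.*

The second describes how often ball noise comes close to a given attack. Its constants do not depend on $d$.

**Lemma 2.** *Let $\eta$ be uniform in the unit ball, let $u$ be a unit vector, and put $t=1+u\cdot\eta$ and $\kappa=(d+1)/2$. For $r>0$, put $M(r)=\mathbb E e^{-rt}$ and $J(r)=\mathbb E[te^{-rt}]$. Then:*

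*(a) $\mathbb E[\phi t]\ge\frac18(\mathbb E\phi)^{1+1/\kappa}$ for every function $\phi$ of $\eta$ with values in $[0,1]$;*

*(b) $J(r)\le6M(r)^{1+1/\kappa}$;*

*(c) $M(r)\le2/r$;*

*(d) $\mathbb E[e^{-rt}(h\cdot\eta)^2]\ge J(r)/(d+2)$ for every unit vector $h\perp u$.*

**Proof of the upper bounds.** Let $w$ minimize $L_{\rm rand}$. Put $m_n=w\cdot(z^n+\eta)$ and $P_n=\mathbb E\,p(m_n)$. Let $t=1+u\cdot\eta\in[0,2]$, where $u$ is the direction of the *adversarial* minimizer, so that $u\cdot(z^n+\eta)=a_n+t$. The derivative of $L_{\rm rand}$ at $w$ in the direction $u$ vanishes. Therefore

$$\sum_n\mathbb E[p(m_n)\,t]=-\sum_nP_na_n\le B\max_nP_n.\tag{4}$$

Let $X=\big(\sum_nP_n^{1+1/\kappa}\big)^{\kappa/(\kappa+1)}$. Since $\max_nP_n\le\min(1,X)$, Lemma 2(a) and (4) give

$$X^{1+1/\kappa}\le8B\min(1,X).$$

If $X\ge1$, then $X\le X^{1+1/\kappa}\le8B$. If $X<1$, then $X\le X^{1/\kappa}\le8B$. By Hölder's inequality,

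$$\sum_nP_n\le N^{1/(\kappa+1)}X\le8N^{2/(d+3)}B.$$

Now $\ell''\le p$ and $\|z^n+\eta\|\le R+1\le2R$. Lemma 1 therefore yields

$$\operatorname{tr}H_{\rm rand}=\frac1N\sum_n\mathbb E\big[\ell''(m_n)\|z^n+\eta\|^2\big]\le32R^2N^{2/(d+3)}\log(2eN)\,\Lambda.$$

The first two upper bounds follow from (3) and $\lambda_k(H_{\rm rand})\le\operatorname{tr}H_{\rm rand}/k$.

For the third, let $U$ be any subspace orthogonal to $u$. Then $\|\Pi_U\eta\|^2\le1-(u\cdot\eta)^2=t(2-t)\le2t$. By (4) and Lemma 1,

$$\frac1N\sum_n\mathbb E\big[\ell''(m_n)\|\Pi_U\eta\|^2\big]\le\frac{2B}N\le2\log(2eN)\,\Lambda.\tag{5}$$

Take a unit vector $h\in V$. Reflection across $h^\perp$ preserves $L_{\rm rand}$, so $w\perp h$ by uniqueness. The subspace $U=\{u,w\}^\perp$ contains $h$, and so has dimension at least $\max(1,d-2)\ge d/3$. By rotational invariance, the left side of (5) equals $\dim U\cdot h^\top H_{\rm rand}h$. Hence $h^\top H_{\rm rand}h\le6\log(2eN)\Lambda/d$, and (3) completes the proof. ∎

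**Proof of the lower bounds.** Let $\tau=N^{-1/2}$ and $b\in\{0,R/2\}$. The dataset has three parts:

- one outlier $z^1=-2e_1$;
- $\lfloor N/(4k)\rfloor$ copies of each of the $2k$ *side points* $(1+12\tau)e_1\pm be_j$, for $2\le j\le k+1$;
- copies of the *central point* $(1+\tau)e_1$, filling the remaining places.

There are between $N/4$ and $N/2$ side points. For large $N$ there are at least $N/3$ central points, all norms are at most $R$, and $\gamma\le0<1<\|\bar z\|$. So the dataset is admissible.

The dataset is invariant under a sign change of any coordinate other than the first. By uniqueness, both minimizers lie on the $e_1$ axis, and both Hessians are diagonal. Both losses decrease from $0$ in the direction $e_1$, so the minimizers are $\rho e_1$ and $re_1$ with $\rho,r>0$. In particular, $a_1=-3$ and $a_n\in\{\tau,12\tau\}$ for $n\ge2$.

We show that the small extra margin of the side points removes their curvature under adversarial noise, while under random noise it costs only a constant factor.

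*Adversarial noise.* By (1), $\sum_{n\ge2}q_na_n=3q_1\le3$. This gives

$$Q\le1+3/\tau\le4\sqrt N,\qquad p(\rho\tau)\le9/\sqrt N.$$

For large $N$ it follows that $e^{-\rho\tau}\le2p(\rho\tau)\le N^{-1/3}$. Hence $\rho\ge\frac13\sqrt N\log N$ and $\Lambda\le12/(N\log N)$.

Consider the trace of the first term of (2). The outlier contributes at most $9e^{-3\rho}/N$. The central points contribute at most $3\tau/N$. The side points contribute at most $R^2e^{-12\rho\tau}\le N^{-2}$. So for large $N$,

$$\lambda_1(H_{\rm adv})\le\frac{13}{N\log N}.\tag{6}$$

*Random noise.* With $t=1+\eta_1$, the optimality of $r$ reads

$$\sum_{n\ge2}\mathbb E\big[(t+a_n)\,p(r(t+a_n))\big]=\mathbb E\big[(3-t)\,p(r(t-3))\big]\ge1.\tag{7}$$

The inequality uses $\mathbb E(3-t)=2$ and $p\ge\frac12$ on the negative axis.

For $x\ge0$ we have $xp(rx)\le r^{-1}e^{-rx/2}$. By Lemma 2(c), the left side of (7) is at most $NM(r/2)/r\le4N/r^2$. Hence $r\le2\sqrt N$ and $ra_n\le24$. It follows that

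$$\ell''(r(t+a_n))\ge c\,e^{-rt}\qquad(n\ge2).\tag{8}$$

Write $M=M(r)$ and $J=J(r)$. Equation (7) also gives $J+12\tau M\ge1/N$. So either $J\ge1/(2N)$ or $M\ge1/(24\sqrt N)$. In the second case Lemma 2(a) gives $J\ge M^2/8$. In both cases we obtain the first bound below, and Lemma 2(b) then gives the second:

$$J\ge\frac cN,\qquad M\ge cN^{-\kappa/(\kappa+1)}=\frac{c\,N^{2/(d+3)}}N.\tag{9}$$

Take $b=R/2$ and $2\le j\le k+1$. At least $N/(4k)$ points have $j$th coordinate $\pm b$, and $\mathbb E[(\pm b+\eta_j)^2\mid t]\ge b^2$. By (8) and (9),

$$(H_{\rm rand})_{jj}\ge\frac{cR^2M}k\ge\frac{cR^2N^{2/(d+3)}}{kN}.$$

These $k$ entries are eigenvalues. Comparing with (6) proves the first two lower bounds.

Finally, take $b=0$, so that $e_2\in V$. By (8), (9) and Lemma 2(d), $(H_{\rm rand})_{22}\ge c/(dN)$. Comparing with (6) proves the third. ∎

**Arbitrary Noise.** One might hope to imitate the adversary with a better distribution, for instance one that is aligned with the loss gradient. The next theorem limits every such attempt.

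**Theorem 2.** *On an admissible dataset, give each point its own noise distribution, supported in the ball of radius $\varepsilon$. These distributions may depend on the whole dataset, but not on the variable $w$. At every minimizer of $L_{\rm rand}$,*

$$\operatorname{tr}(\Pi_VH_{\rm rand})\le2\log(2eN)\,\Lambda,\qquad\text{whereas}\qquad\operatorname{tr}(\Pi_VH_{\rm adv})=\dim V\cdot\Lambda.$$

*In every dimension $d\ge2$, the leading factor 2 cannot be reduced.*

**Proof.** The derivations of (4) and (5) used only $\|\eta\|\le1$. So (5) with $U=V$ gives the inequality, and (3) gives the equality.

For optimality, fix $\theta\in(0,\frac12)$ and let $N\to\infty$. Take $z^1=-e_1/\theta$ and $z^n=(1+\theta^2)e_1$ for $n\ge2$, which is admissible for large $N$. Use the noise

$$\eta=\pm(1-\theta)e_1\pm\sqrt{\theta(2-\theta)}\,e_2$$

with independent fair signs. By symmetry and convexity, the two losses have minimizers $\rho e_1$ and $re_1$ with $\rho,r>0$.

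Put $A=1+1/\theta$. Equation (1) reads $(N-1)\theta^2p(\theta^2\rho)=A\,p(-A\rho)$. Hence $\theta^2\rho\sim\log N$ and $Q\to1+A/\theta^2$, so that

$$\Lambda\sim\frac{A+\theta^2}{N\log N}.$$

For random noise, $t=1+\eta_1$ is uniform on $\{\theta,2-\theta\}$, and

$$(N-1)\,\mathbb E\big[(t+\theta^2)\,p(r(t+\theta^2))\big]=\mathbb E\big[(A-t)\,p(r(t-A))\big].$$

The right side is at most $1/\theta$. This forces $r\to\infty$, and then the right side tends to $1/\theta$. On the left, the value $t=\theta$ dominates and $\ell''/p\to1$. Thus $N\,\mathbb E\,\ell''(r(t+\theta^2))\to1/(\theta^2+\theta^3)$. The curvature $\ell''$ at the outlier tends to zero. Since $\|\Pi_V\eta\|^2=\theta(2-\theta)$,

$$\frac{\operatorname{tr}(\Pi_VH_{\rm rand})}{\Lambda\log N}\longrightarrow\frac{2-\theta}{(1+\theta)(1+\theta+\theta^3)}.$$

Let $\theta\to0$. ∎

The theorem covers the optimal attack itself, frozen at $\eta=-\varepsilon u$. That noise is perfectly aligned with the loss gradient and keeps $\rho u$ as a minimizer, yet its Hessian vanishes on $V$. The eigenvalue $\Lambda$ therefore comes from the reaction of the attack to the weights.

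### 3.3 Filter-Normalized Landscape

We now examine the claim that random noise does not cause extreme sharpness. For a unit vector $u$, put

$$F_u(s)=\Pr(u\cdot\eta\le s),\qquad G_u(s)=\mathbb E(s-u\cdot\eta)_+.$$

Define the *edge index* of the noise by

$$\mathcal E=\sup_{u,\,s:\;F_u(s)>0}\frac{F_u(s)^3}{G_u(s)^2}\in(0,\infty],$$

where division by zero gives $\infty$. The quotient is the probability of a half-space, divided by the square of the mean depth of the noise inside it.

**Theorem 3.** *Let $\eta$ be any symmetric noise with $\|\eta\|\le D$, where $D>0$. At every minimizer of $L_{\rm rand}$, on every dataset,*

$$S\le25\,\frac{(R+D)^2}d\,\mathcal E.$$

*Conversely, if $R\ge44D$, the supremum of $S$ over datasets of four points and their minimizers is at least $cR^2\mathcal E/d$.*

**Proof.** *Upper bound.* Assume $\mathcal E<\infty$ and $w\ne0$, and put $\beta=(\mathcal E/\|w\|^2)^{1/3}$. Let $m=w\cdot(z^n+\eta)$ with $n$ uniformly random. Put $\bar F(x)=\Pr(m\le x)$ and $\bar G(x)=\mathbb E(x-m)_+$.

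Conditionally on $n$, the inequality $\bar F\le\beta\bar G^{2/3}$ holds by the definition of $\mathcal E$. By concavity of $y^{2/3}$, it also holds unconditionally. Since $\bar G$ is the integral of $\bar F$, the function $\bar G^{1/3}$ is $\beta/3$-Lipschitz. With $\zeta=\bar G(0)^{1/3}$, we get

$$\bar F(x)\le\beta(\zeta+\beta x/3)^2\qquad(x\ge0).$$

Optimality in the direction of $w$ says that $\mathbb E\psi(m)=0$. Separate the two signs of $m$, and use $ye^{-y}\le\int_y^\infty xe^{-x}dx$. This gives

$$\frac{\zeta^3}2=\frac{\mathbb E\,m_-}2\le\mathbb E[m_+e^{-m_+}]\le\int_0^\infty xe^{-x}\bar F(x)\,dx\le\beta(\zeta+\beta)^2.$$

Hence $\zeta\le4\beta$, and

$$\mathbb E\,\ell''(m)\le\mathbb E\,e^{-m_+}=\int_0^\infty e^{-x}\bar F(x)\,dx\le\beta(\zeta+\beta)^2\le\frac{25\,\mathcal E}{\|w\|^2}.$$

The bound follows from $\operatorname{tr}H_{\rm rand}\le(R+D)^2\,\mathbb E\,\ell''(m)$.

*Lower bound.* Rescale so that $D=1$. Fix $u$ and $s$ with $F=F_u(s)>0$, and write $G=G_u(s)$ and $\xi=u\cdot\eta$. The quotient $F^3/G^2$ decreases for $s\ge1$, so we may assume $|s|\le1$. Then $G/F\le2$.

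Choose any $\delta>0$ with $G/F\le\delta\le2$. Put $r=1/(10\delta)$ and $a=1/r-s$, so that $rG\le F/10$ and $|a|\le21$. Let

$$m=r(a+\xi)=1-r(s-\xi),\qquad\Psi(x)=\mathbb E\,\psi(r(x+\xi)).$$

By Markov's inequality, $\Pr(0\le m\le1)\ge F-rG\ge0.9F$. Hence $\mathbb E\,\ell''(m)\ge0.9\,\ell''(1)F\ge F/6$.

The function $\psi$ is 2-Lipschitz, is positive on $(0,\infty)$, and satisfies $\psi(1)>\frac14$ and $\psi\le1/e$. Therefore

$$0<F/4-2rG\le\Psi(a)\le1/e.$$

Also $\Psi(-1-1/r)\le-\frac12$. By continuity, some $a'\in[-21,21]$ satisfies $\Psi(a')=-\Psi(a)$. Put $m'=r(a'+\xi)$ and

$$v=-\frac{\mathbb E\big[(p(m)+p(m'))(\eta-\xi u)\big]}{\mathbb E[p(m)+p(m')]}.$$

Then $v\perp u$ and $\|v\|\le1$. Choose a unit vector $h\perp u$, and take the four points

$$au+v\pm\tfrac R2h,\qquad a'u+v\pm\tfrac R2h.$$

Their norms are at most $22+R/2\le R$. At $w=ru$, the gradient vanishes along $u$ by the choice of $a'$, and orthogonally to $u$ by the choice of $v$. So $w$ is a minimizer. Each point satisfies $\|z^n+\eta\|\ge R/2-2\ge R/3$, and therefore

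$$S\ge\frac{r^2}d\cdot\frac12\cdot\frac F6\cdot\frac{R^2}9=\frac{cR^2}d\cdot\frac F{\delta^2}.$$

Let $\delta$ decrease to $G/F$, and take the supremum over $u$ and $s$. ∎

**Lemma 3.** *Ball noise has $\mathcal E\asymp d/\varepsilon^2$ for $d\ge3$, and $\mathcal E=\infty$ for $d=2$. Cube noise has $\mathcal E=\infty$ in every dimension.*

For ball noise with $d\ge3$, we get $S\le C(1+R/\varepsilon)^2$ on every dataset, whatever its size. In this sense the claim of Yamada et al. holds for ball noise. It fails for the cube noise that they analyzed, even in their regime of vanishing loss.

**Theorem 4.** *Let $0<\delta\le\frac12$, and take the two points $z^1=(1-\delta)\varepsilon e_1$ and $z^2=2\varepsilon e_1$.*

*(a) With cube noise, the minimum loss is at most $C\delta$, yet $d-1$ eigenvalues of $\|w\|^2H_{\rm rand}$ are at least $1/(120\delta)$. For every fixed $\alpha\ne0$ and unit vector $h\ne\pm e_1$,*

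$$\liminf_{\delta\to0}\ \delta\,g_{\rm rand}(\alpha)>0.$$

*(b) With an $L_2$ or an $L_\infty$ attack of radius $\varepsilon$, for all $\alpha$ and all unit vectors $h$,*

$$g_{\rm adv}(\alpha)\le(2+\sqrt d)\,|\alpha|\log(2/\delta).$$

We compare curves here because the $L_\infty$ loss has no Hessian at its minimizer.

**Proof.** (a) The support of $z^1+\eta$ contains a neighborhood of $0$, so the loss is coercive and strictly convex. By symmetry, its minimizer is $re_1$ and its Hessian there is diagonal.

Let $r_0=1/(2\delta)\ge1$. The variable $t=1+\eta_1$ is uniform on $[0,2]$, so

$$-r_0\,\partial_1L_{\rm rand}(r_0e_1)=\tfrac12\mathbb E\psi(r_0(t-\delta))+\tfrac12\mathbb E\psi(r_0(t+1))\ge\frac1{4r_0}\int_{-1/2}^1\psi.$$

The integral is at least $-\frac18+\frac12p(1)>0$. Hence $r>r_0$. The minimum loss is at most

$$L_{\rm rand}(r_0e_1)\le\frac1{4r_0}\int_{-1/2}^\infty\ell+\frac12e^{-r_0}\le C\delta.$$

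For $j\ge2$, the coordinate $\eta_j$ is independent of $t$ and has variance $\frac13$. Thus

$$r^2(H_{\rm rand})_{jj}\ge\frac{r^2}6\,\mathbb E\,\ell''(r(t-\delta))\ge\frac r{12}\int_0^1\ell''\ge\frac r{60}\ge\frac1{120\delta}.$$

Put $x=e_1+\alpha h$. Since $\ell(m)\ge m_-$,

$$g_{\rm rand}(\alpha)\ge\frac1{4\delta}\,\mathbb E\big(x\cdot(z^1+\eta)\big)_--C\delta.$$

As $\delta\to0$, the expectation tends to $\mathbb E(x\cdot(e_1+\eta))_-$. This is positive, because the minimum of $x\cdot(e_1+\eta)$ over the cube is $x_1-\|x\|_1<0$.

(b) The $L_\infty$ loss is $L_{\rm adv}$ with $\|w\|_1$ in place of $\|w\|$. For either attack, setting nonzero coordinates $w_2,\dots,w_d$ to zero lowers the loss. Since $\bar z_1>1$, the minimizer is $\rho e_1$ with $\rho>0$ and $p(\rho)=\delta\,p(-\rho\delta)$. Thus $e^{-\rho}\ge p(\rho)\ge\delta/2$, that is, $\rho\le\log(2/\delta)$. Both losses are $(2+\sqrt d)$-Lipschitz, which gives the bound. ∎

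On the same dataset $p(\rho)\le\delta$, so $\rho\to\infty$ as $\delta\to0$. By (3), the $L_2$ attack has $S\ge\rho/8$. Unlike ball noise in dimension at least three, adversarial training therefore has unbounded normalized sharpness on bounded data.

## 4 Related Work

### 4.1 Weight Loss Landscape in Adversarial Training

The closest work is Yamada et al. [2021]. The comparison with random noise is their question, and formula (2) appears in their appendix. Hayes et al. [2022] obtained the same eigenvalue $\varepsilon/(2\|w\|)$, again where the gradient of a single loss term vanishes. Liu et al. [2020] bounded the smoothness of adversarial losses, and showed that large attacks make the zero classifier optimal for linear models. Feng and Paudice [2026] studied sharpness along gradient descent with large steps, and compared it experimentally with randomly perturbed training. Their Hessian holds the adversarial examples fixed, so in our setting it is the first term of (2). We know of no earlier bound, upper or lower, on the ratio of the two Hessians at their own minimizers on general data.

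### 4.2 Weight Loss Landscape in Training with Random Noise

Bishop [1995] and Wager et al. [2013] interpreted input noise as a regularizer through second-order expansions. Our examples have large $\varepsilon\|w\|$, and we use no such expansion. Yoo and Yoon [2025] related data augmentation to flat minima. Fawzi et al. [2016] showed that, for a fixed classifier with a nearly flat boundary, random noise must be about $\sqrt d$ times larger than adversarial noise to change a prediction. The factor $1/d$ in Theorem 1 has the same geometric origin.

We use two known ideas. The entropy identity in Lemma 1 underlies the dual form of logistic regression [Jaakkola and Haussler, 1999]. Balancing a rare point in the linear part of the loss against many points of small margin follows the lower-bound constructions of Hazan et al. [2014]. Also, the threshold in Lemma 3 is a marginal density that vanishes linearly at its endpoint. The same threshold separates regular from nonregular location estimation [Ibragimov and Has'minskii, 1981].

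## 5 Conclusion and Future Work

We determined, up to absolute constants, how much sharper random noise can make the landscape of logistic regression than adversarial noise of the same radius. In high dimension, the conclusion of Yamada et al. extends to every admissible dataset in directions orthogonal to the data, and for the trace above an explicit radius. It does not extend to the top eigenvalue. After filter normalization, the largest sharpness that a random noise can cause is determined by its edge index.

These are worst-case results, and they do not conflict with the experiments of Yamada et al. on MNIST. We ran no experiments and did not optimize the constants in Theorems 1 and 3. The lower bounds of Theorem 1 do not cover $R/\varepsilon$ outside $[2,N]$ or eigenvalue indices above $\min(d-1,N/4)$. These cases, and the comparison for softmax regression, remain open.

## A Proof of Lemma 1

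By (1), some $a_n$ is nonpositive, so $Q\ge\frac12$. Let $\mathrm{Ent}(q)=-q\log q-(1-q)\log(1-q)$. Since $-\log(1-p(m))=\ell(m)$ and $-\log p(m)=m+\ell(m)$,

$$\ell(m)=\mathrm{Ent}(p(m))-m\,p(m).$$

Sum this identity over $m=\rho a_n$. The last term cancels by (1). Using $\ell(m)\ge m_-$, concavity, and $\mathrm{Ent}(q)\le q\log(e/q)$, we get

$$\rho B\le\sum_n\mathrm{Ent}(q_n)\le N\,\mathrm{Ent}(Q/N)\le Q\log\frac{eN}Q\le Q\log(2eN).$$

Divide by $\rho$ and use $Q/\rho=N\Lambda$. ∎

## B Proof of Lemma 2

The variable $t$ has mean 1 and density $f(t)=c_d\,(t(2-t))^{\kappa-1}$ on $[0,2]$, where $c_d$ is the normalizing constant. For $0\le s\le1$, its distribution function is

$$F(s)=c_d\,s^\kappa\int_0^1x^{\kappa-1}(2-sx)^{\kappa-1}dx.$$

Since $2-x\le2-sx\le2(2-x)$ and $F(1)=\frac12$,

$$(s/2)^\kappa\le F(s)\le(2s)^\kappa\qquad(0\le s\le1).\tag{10}$$

We also use Chebyshev's association inequality: two nonincreasing functions of one real random variable have nonnegative covariance.

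(a) Let $P=\mathbb E\phi$ and $s=\frac14P^{1/\kappa}$. By (10), $F(s)\le P/2$. Hence $\mathbb E[\phi t]\ge s(P-F(s))\ge sP/2$.

(b) Association gives $J\le M\,\mathbb Et=M$. Next,

$$r^\kappa M(r)=c_d\int_0^\infty e^{-x}x^{\kappa-1}(2-x/r)_+^{\kappa-1}dx$$

is nondecreasing in $r$, so $J=-M'\le\kappa M/r$. Thus $J\le sM$ for $s=\min(1,\kappa/r)$. By (10), $M\ge e^{-rs}F(s)\ge(s/(2e))^\kappa$. Hence $s\le2eM^{1/\kappa}$, and $2e<6$.

(c) By (10) and $F\le1$, we have $F(s)\le2s$ for all $s\ge0$. So $M=\int_0^\infty re^{-rs}F(s)\,ds\le2/r$.

(d) Given $t$, the part of $\eta$ orthogonal to $u$ is uniform in a $(d-1)$-dimensional ball of squared radius $t(2-t)$. Hence $\mathbb E[(h\cdot\eta)^2\mid t]=t(2-t)/(d+1)$. Apply association to $e^{-rt}$ and $2-t$ under the probability density $tf(t)$:

$$\mathbb E[e^{-rt}t(2-t)]\ge J\,\mathbb E[t(2-t)]=J\,\frac{d+1}{d+2}.$$

Dividing by $d+1$ proves the claim. ∎

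## C Proof of Lemma 3

Set $\varepsilon=1$ and use the shifted variable $t=1+u\cdot\eta$. Let $F$ be its distribution function, and put $G(s)=\int_0^sF$.

For cube noise and $u=e_1$, we have $F(s)=s/2$ and $G(s)=s^2/4$ near zero. So $F^3/G^2=2/s$ is unbounded. For ball noise with $d=2$, the bound $G(s)\le sF(s)$ and (10) give $F^3/G^2\ge cs^{-1/2}$, which is also unbounded.

Now take ball noise with $d\ge3$. We have $F(1)=\frac12$ and $G(1)=\frac12\mathbb E|u\cdot\eta|\le1/(2\sqrt{d+2})$. Hence $\mathcal E\ge(d+2)/2$.

For the upper bound, let $0<s\le1$. The density $f$ increases on $[0,s]$, so $F(x)\ge F(s)-f(s)(s-x)$ for $x\le s$. Integrating gives $G(s)\ge F(s)^2/(2f(s))$. Also $f(s)^2=2\int_0^sff'\le2F(s)\sup f'$. Therefore

$$\frac{F(s)^3}{G(s)^2}\le\frac{4f(s)^2}{F(s)}\le8\sup f'.$$

For $s\ge1$, the quotient is at most $G(1)^{-2}$, which is eight times its value at $s=1$.

It remains to bound $f'$. By Bernoulli's inequality, $(1-x^2)^{(d-1)/2}\ge\frac12$ for $|x|\le d^{-1/2}$, so $c_d\le\sqrt d$. The function $x(1-x^2)^{(d-3)/2}$ on $[0,1]$ is largest at $x=(d-2)^{-1/2}$. Thus

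$$\sup f'\le\frac{c_d\,(d-1)}{\sqrt{d-2}}\le Cd.\qquad∎$$
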